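# A Short and Sharp Analysis of Mirror Prox for Poisson Likelihood Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Harchaoui, Wang and Song stated an $O(1/T)$ bound on the objective error of composite Mirror Prox for penalized Poisson regression. We give a short, self-contained proof of the correct form of this theorem. Completing one square shows that the second proximal step minimizes a nonnegative function, and convexity does the rest.

A correction is unavoidable: the printed bound fails at every iteration on a two-dimensional instance. We prove the same bound whenever the output lies in the a priori primal set. We also prove it after an explicit waiting time whenever the dual optimum is interior to the a priori dual set. The tuned form of the bound needs a factor 2, which is optimal.

## 1 Introduction

Penalized Poisson regression, which arises in imaging and in the estimation of point processes, is the problem

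$$\min_{x\in X}\ f(x):=s^Tx-\sum_{i=1}^m c_i\log(a_i^Tx)+h(x),\qquad X=\mathbf R^n_+. \tag{1}$$

The gradient of the likelihood term is not Lipschitz. He, Harchaoui, Wang and Song [1] avoid this obstacle by dualizing the logarithms and running Mirror Prox. Their main result, Theorem 4.1, asserts that the averaged output satisfies

$$f(x_T)-f(x_*)\ \le\ \varepsilon_T:=\frac{\alpha\Theta[X_0]+\Theta[Y_0]}{\sum_{t=1}^T\gamma_t}. \tag{2}$$

Here $\gamma_t$ are the stepsizes and $\alpha$ is a weight. The quantities $\Theta[X_0]$ and $\Theta[Y_0]$ measure sets known to contain the primal and dual optima. All our comments on [1] refer to the arXiv text of August 2016.

**Related work.** Mirror Prox and its one-step inequality are due to Nemirovski [2]. The proof of (2) is omitted in [1], which appeals to the composite theory of He, Juditsky and Nemirovski [3]. The shortest analyses of Mirror Prox that we know are those of Cohen, Sidford and Tian [4, Proposition 1] and Stonyakin et al. [5, Theorem 11]. The latter is closest to ours. It describes both steps through a function of two points, as Flåm and Antipin [6] did earlier.

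These results do not by themselves give (2). With the dual variable restricted to $Y_0$, they control a truncated objective that can be smaller than $f$.

| Analysis | Passes through | Controls |
|---|---|---|
| [1] via [3] | epigraph lifting, monotone operators, accuracy certificates | truncated objective |
| [4] | relative Lipschitzness of an operator | regret, then saddle gap |
| [5] | axioms for an inexact model | gap on a compact domain |
| This paper | one two-line lemma, one square | $f(x_T)-f(x_*)$ |

**Main contributions.** We prove (2) directly from function values, with no lifted problem, operator, certificate or regret. The usual addition and cancellation of two three-point inequalities becomes the statement that one function is nonnegative. This statement has the same content as the classical estimate, so relative to [4, 5] the saving at that step lies in the bookkeeping.

We then pass to the true objective by a short argument on a line segment. It adapts the localization device used for convex M-estimators [7] and for restricted merit functions [8].

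We do not prove the theorem of [1] word for word, because it is false. Section 5 justifies each change with a counterexample. The randomized algorithm of [1] is not considered.

## 2 The Poisson Model and Its Saddle Function

**Problem statement.** In (1), let $s,a_i\in\mathbf R^n_+$ and $c_i>0$, and let $A$ have rows $a_i^T$. We allow $X$ to be any closed convex subset of $\mathbf R^n_+$. Set $f=+\infty$ outside $\operatorname{dom}f=\{x\in X:Ax>0\}$. Let $x_*\in\operatorname{dom}f$ be a minimizer, and write $f_*=f(x_*)$.

**Assumptions.** The penalty $h:\mathbf R^n\to\mathbf R$ is convex. The function $\omega_x$ is continuous on $X$ and 1-strongly convex for a norm $\|\cdot\|_x$. Define

$$V_\omega(x,x')=\omega_x(x)-\omega_x(x')-\nabla\omega_x(x')^T(x-x'),$$

$$\operatorname{Prox}^h_{x'}(\xi)=\operatorname*{argmin}_{x\in X}\{V_\omega(x,x')+\xi^Tx+h(x)\}.$$

As usual, $\omega_x$ is differentiable at the starting point and at the outputs of the proximal map. Put $\mathcal L=\max\{\|Ax\|_2:\|x\|_x\le1\}$.

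**Saddle function.** Following [1], for $y\in\mathbf R^m_{++}$ let

$$\Phi(x,y)=s^Tx+h(x)-y^TAx+\sum_i c_i\log y_i+\sum_i c_i(1-\log c_i).$$

With $\varphi(r)=r-1-\log r\ge0$, subtraction gives, on $\operatorname{dom}f$,

$$f(x)-\Phi(x,y)=\sum_i c_i\,\varphi\big(y_i\,a_i^Tx/c_i\big). \tag{3}$$

Thus $\Phi(x,y)\le f(x)$, with equality at $y=y(x):=(c_i/a_i^Tx)_{i=1}^m$. Write $y_*=y(x_*)$ and $Y[X_0]=\{y(x):x\in X_0\}$.

## 3 Notation and a Preliminary Lemma

**Mixed geometry.** Let $U=X\times\mathbf R^m_{++}$. For $u=(x,y)$ and $u'=(x',y')$, set $\|u\|^2=\alpha\|x\|_x^2+\|y\|_2^2$ and

$$V(u,u')=\alpha V_\omega(x,x')+\tfrac12\|y-y'\|_2^2\ \ge\ \tfrac12\|u-u'\|^2.$$

**The gap between two points.** Define

$$G(u,u')=\Phi(x,y')-\Phi(x',y)=\psi(u)-\psi(u')+B(u,u'). \tag{4}$$

Here $\psi(u)=s^Tx+h(x)-\sum_ic_i\log y_i$ is convex, and $B(u,u')=y^TAx'-y'^TAx$ is bilinear. By Cauchy–Schwarz, for all $u,u'\in\mathbf R^{n+m}$,

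$$|B(u,u')|\le\mathcal L\big(\|y\|_2\|x'\|_x+\|y'\|_2\|x\|_x\big)\le\frac{\mathcal L}{\sqrt\alpha}\,\|u\|\,\|u'\|. \tag{5}$$

Our only tool is a form of first-order optimality, proved in Appendix A.

**Lemma 3.1.** *Let $M$ and $R$ be real functions on a convex set, and let $p$ minimize $M$. Suppose that $M-R$ is convex, $R(p)=0$, and $R(z)=o(\|z-p\|)$ as $z\to p$. Then $M(z)\ge M(p)+R(z)$ for all $z$.*

**Remark.** For $R=V(\cdot,p)$ this is the three-point inequality of Chen and Teboulle [9].

## 4 The Guarantee for Composite Mirror Prox

**The method.** For $\eta\in\mathbf R^m$, let $Q^\gamma(\eta)$ have entries $\big(-\eta_i+\sqrt{\eta_i^2+4\gamma c_i}\,\big)/2$. Differentiation shows that it minimizes $\frac12\|y\|_2^2+\eta^Ty-\gamma\sum_ic_i\log y_i$ over $\mathbf R^m_{++}$.

> **Algorithm CMP.** Given $(x^1,y^1)\in U$, $\alpha>0$ and $\gamma_t>0$, compute for $t=1,\dots,T$:
>
> $$\hat x^t=\operatorname{Prox}^{\gamma_th/\alpha}_{x^t}\big(\gamma_t(s-A^Ty^t)/\alpha\big),\qquad \hat y^t=Q^{\gamma_t}(\gamma_tAx^t-y^t),$$
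>
> $$x^{t+1}=\operatorname{Prox}^{\gamma_th/\alpha}_{x^t}\big(\gamma_t(s-A^T\hat y^t)/\alpha\big),\qquad y^{t+1}=Q^{\gamma_t}(\gamma_tA\hat x^t-y^t).$$
>
> Return $x_T=\sum_t\gamma_t\hat x^t\big/\sum_t\gamma_t$.

This is Algorithm 2 of [1], with its misprinted dual updates read as Algorithm 1 of [1] prescribes. Write $u^t=(x^t,y^t)$ and $\hat u^t=(\hat x^t,\hat y^t)$. Separating the $x$ and $y$ variables shows that iteration $t$ is exactly

$$\hat u^t=\operatorname*{argmin}_U M_{u^t},\qquad u^{t+1}=\operatorname*{argmin}_U M_{\hat u^t},\qquad\text{where } M_w(z):=\gamma_tG(z,w)+V(z,u^t). \tag{6}$$

**Convergence analysis.** As in [1], take convex compact sets $X_0\subset\operatorname{dom}f$ and $Y_0\subset\mathbf R^m_{++}$ with $x_*\in X_0$ and $Y[X_0]\subset Y_0$. Put

$$\Theta[X_0]=\max_{x\in X_0}V_\omega(x,x^1),\qquad \Theta[Y_0]=\max_{y\in Y_0}\tfrac12\|y-y^1\|_2^2,$$

and define $\varepsilon_T$ as in (2). Let $D=\{x\in\operatorname{dom}f:y(x)\in Y_0\}$, so that $X_0\subset D$.

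**Theorem 4.1.** *Let $0<\gamma_t\le\sqrt\alpha/\mathcal L$ for all $t$, and let $T\ge1$. Every point $p\in D$ on the segment $[x_*,x_T]$ satisfies $f(p)-f_*\le\varepsilon_T$. Consequently,*

$$f(x_T)-f_*\le\frac{\alpha\Theta[X_0]+\Theta[Y_0]}{\sum_{t=1}^T\gamma_t} \tag{7}$$

*in each of the following cases:*

*(a) $x_T\in D$, as happens when $x_T\in X_0$;*

*(b) $D$ contains the level set $\{f\le f_*+\delta\}$ for some $\delta>\varepsilon_T$.*

*If $\alpha=\Theta[Y_0]/\Theta[X_0]\in(0,\infty)$ and $\gamma_t=\sqrt\alpha/\mathcal L$, then (7) reads*

$$f(x_T)-f_*\le\frac{2\mathcal L\sqrt{\Theta[X_0]\Theta[Y_0]}}{T}. \tag{8}$$

The complete proof is in Appendix A.

**Remark 1.** If the proximal steps are taken over $X=X_0$, then (a) holds for every $T$. For general $X$, including the whole orthant, the next result shows that (b) holds for all large $\sum_t\gamma_t$ whenever $y_*$ is interior to $Y_0$. It is proved in Appendix B. Write $c_{\min}=\min_ic_i$.

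**Proposition 4.1.** *If $Y_0\supset\{y:y_*/\rho\le y\le\rho y_*\}$ for some $\rho>1$, then $D\supset\{f\le f_*+\delta\}$ with $\delta=c_{\min}\min\{\varphi(\rho),\varphi(1/\rho)\}$.*

For example, take $X_0=\{x_*\}$, $\rho=2$, and $Y_0$ equal to this box. Then $\delta>c_{\min}/6$, and we obtain a guarantee that needs no a priori sets:

$$f(x_T)-f_*\le\frac{C}{\sum_t\gamma_t}\qquad\text{whenever}\qquad\sum_t\gamma_t\ge\frac{6C}{c_{\min}},$$

where $C=\alpha V_\omega(x_*,x^1)+\frac12\big(\|y_*\|_2+\|y^1-y_*\|_2\big)^2$.

**Remark 2.** Theorem 4.1 corrects the printed statement in four places.

1. In [1], (7) is asserted without (a) or (b).
2. The factor 2 in (8) is missing there.
3. The maximum defining $\mathcal L$ is restricted there to $x\ge0$. Since $|Ax|\le A|x|$ entrywise, this changes nothing for norms that depend only on $|x|$, such as the $\ell_p$ norms. For general norms the restriction must be removed.
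4. The set $Y[X_0]$ is defined there with $1/a_i^Tx$ in place of $c_i/a_i^Tx$.

**Remark 3.** The homogeneity of $h$ assumed in [1] is not needed. Rows with $c_i=0$ may also be kept in Theorem 4.1. For such rows, omit the logarithms and the requirement $a_i^Tx>0$, let $y_i$ range over $[0,\infty)$, and set $y_i(x)=0$. We still have $\Phi\le f$ with equality at $y(x)$, and the proof is unchanged.

## 5 Examples: Necessity of the Corrections

In this section $X$ is the whole orthant, $e=(1,1)$, and $d=(r,-r)$ for a fixed $r\in(0,1)$.

### 5.1 The extra condition and the factor 2

**Setup.** Take $A=I_2$, $c=e$, $s=e+d/2$ and $h(x)=|d^Tx|/2$. Then

$$g(x):=s^Tx+h(x)=\max\{e^Tx,\ (e+d)^Tx\}.$$

Since $v-\log v\ge1$, we have $f\ge2=f(e)$, so $x_*=y_*=e$. Use $\omega_x=\frac12\|\cdot\|_2^2$ with $\alpha=\gamma_t=\mathcal L=1$, and start from $x^1=y^1=e+d$.

**Results.** A primal step using the dual vector $y'$ returns $x>0$ if $x^t+y'-x\in\partial g(x)$. A dual step using $x'$ returns the positive solution of $y-1/y=y^t-x'$, read entrywise. Since $\partial g(e)=[e,e+d]$ and $\partial g(e+d)=\{e+d\}$, we get

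$$\hat u^1=(e+d,\,e),\qquad u^t=\hat u^t=(e,e)\quad(t\ge2).$$

Hence $x_T=e+d/T$, and

$$f(x_T)-f_*=\frac{2r^2}{T}-\log\Big(1-\frac{r^2}{T^2}\Big)>\frac{2r^2}{T}. \tag{9}$$

Let $X_0=Y_0=[1/\rho,\rho]^2$ with $\rho\ge1$. All hypotheses printed in [1] hold. Both $\Theta$'s equal a number $\Theta_\rho$ that is continuous in $\rho$, with $\Theta_1=r^2$. So $\alpha=1$ is the tuned weight, and $\varepsilon_T=2\Theta_\rho/T$. Three conclusions follow from (9).

- For $\rho=1$, the printed bound (2) fails for every $T$.
- For any fixed $T$, it also fails for all $\rho>1$ close enough to 1. A waiting time is therefore needed even when $y_*$ is interior to $Y_0$.
- For fixed $\rho>1$, both (a) and (b) hold for large $T$. The constant in (8) must then be at least $2r^2/\Theta_\rho$, which tends to 2 as $\rho\downarrow1$.

### 5.2 The operator norm and the dual set

Both examples have $T=1$, $h=0$ and $x_T\in X_0$.

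**The norm.** Take $A=I_2$, $s=c=e$, $\|x\|_x^2=(e^Tx)^2+\eta^2(d^Tx)^2$ and $\omega_x=\frac12\|\cdot\|_x^2$. The constant restricted to the orthant is at most 1.

From $x^1=e+d$ and $y^1=e$, any choice of $\alpha,\gamma_1$ gives $x_T=e+d$. Its error is $-\log(1-r^2)>0$. For $X_0=[e,e+d]$ and a fixed admissible $Y_0$, we have $\Theta[X_0]=2\eta^2r^4$. Thus (8) with the restricted constant fails for small $\eta>0$.

**The dual set.** Take $n=m=A=1$ and $s=c=10$, with the Euclidean setup, $x^1=y^1=1$, $\alpha=100$ and $\gamma_1=10$. Then $x_*=1$ and $x_T=0.1$. The printed definition admits $X_0=[0.1,1]$ and $Y_0=[1,10]$, which give $\varepsilon_T=8.1$. The actual error is $10\log10-9>14$.

## 6 Conclusion

The $O(1/T)$ rate of composite Mirror Prox for Poisson models follows from the nonnegativity of its second proximal objective and from convexity along one segment. The bound of [1] is valid when the output lies in $X_0$, and after an explicit waiting time when $y_*$ is interior to $Y_0$. The constants in (7) and (8) cannot be lowered.

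## Supplementary Material

**Outline.** Appendix A proves the lemma and the main theorem. Appendix B proves the level-set estimate behind the waiting time. Neither uses a result from the references.

## A Proof of the Main Theorem

*Proof of Lemma 3.1.* Put $N=M-R$ and $z_\tau=p+\tau(z-p)$. By convexity of $N$ and minimality of $p$,

$$N(z)-N(p)\ \ge\ \frac{N(z_\tau)-N(p)}{\tau}\ \ge\ -\frac{R(z_\tau)}{\tau}\ \longrightarrow\ 0\qquad(\tau\downarrow0).\qquad\square$$

The lemma applies to each $M_w$ in (6) and its minimizer $p$, with $R=V(\cdot,p)$. Indeed, $G(\cdot,w)$ is convex and $V(\cdot,u^t)-V(\cdot,p)$ is affine.

*Proof of Theorem 4.1.*

**The second objective is nonnegative.** Write $u=u^t$ and $\hat u=\hat u^t$. By (4), $M_{\hat u}(\hat u)=V(\hat u,u)$, and $M_{\hat u}-M_u$ is affine with linear part $\gamma_tB(\cdot,\hat u-u)$. Lemma 3.1 and (5) therefore give, for every $z\in U$,

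$$\begin{aligned}
M_{\hat u}(z)&=V(\hat u,u)+\big[M_u(z)-M_u(\hat u)\big]+\gamma_tB(z-\hat u,\hat u-u)\\
&\ge\tfrac12\|\hat u-u\|^2+\tfrac12\|z-\hat u\|^2-\|z-\hat u\|\,\|\hat u-u\|\ \ge\ 0.
\end{aligned}$$

**Summation.** Since the minimum of $M_{\hat u}$ is nonnegative, Lemma 3.1 gives $M_{\hat u}(z)\ge V(z,u^{t+1})$. Take $z=(x_*,y)$ with $y\in Y_0$, and use $\Phi(x_*,\cdot)\le f_*$:

$$\gamma_t\big[\Phi(\hat x^t,y)-f_*\big]\le V(z,u^t)-V(z,u^{t+1}).$$

Summing over $t$ and using the convexity of $\Phi(\cdot,y)$ yields $\Phi(x_T,y)\le f_*+\varepsilon_T$.

**The segment.** The same bound holds at $x_*$, hence on all of $[x_*,x_T]$. For $p\in D$ on this segment, the choice $y=y(p)$ gives $f(p)\le f_*+\varepsilon_T$. This proves the first assertion and case (a).

In case (b), suppose that $f(x_T)>f_*+\varepsilon_T$. Along the segment, $f$ is continuous with values in $(-\infty,+\infty]$. So some $p$ on it has $\varepsilon_T<f(p)-f_*\le\delta$. This $p$ lies in $D$, which contradicts the first assertion.

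Finally, (8) follows from (7) by substitution. $\square$

## B Proof of the Level-Set Estimate

*Proof of Proposition 4.1.* For $x\in\operatorname{dom}f$, put $r_i=a_i^Tx/a_i^Tx_*$ and $R(x)=\sum_ic_i\varphi(r_i)$. By (3), $f-R=\Phi(\cdot,y_*)$ is convex. Since $\varphi(1)=\varphi'(1)=0$, Lemma 3.1 applies with $M=f$ and $p=x_*$, and gives

$$f(x)-f_*\ge\sum_ic_i\varphi(r_i).$$

If $f(x)\le f_*+\delta$, then $\varphi(r_i)\le\min\{\varphi(\rho),\varphi(1/\rho)\}$ for every $i$. The function $\varphi$ strictly decreases on $(0,1]$ and strictly increases on $[1,\infty)$, so $r_i\in[1/\rho,\rho]$. Hence $y(x)=(y_{*,i}/r_i)_i\in Y_0$, that is, $x\in D$. $\square$
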